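\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\oy{\bar y}
\def\ph{\varphi}
\def\h{\hfill\square}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{\large Sharp Limits of the Clarke Coderivative Sum Rule\\ for Convex-Valued Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} Nam, Hoang and Rector proved a sum rule for Clarke coderivatives under inner semicontinuity of the decomposition mapping, and remarked that inner semicompactness is not enough. For mappings with convex graphs neither assumption is needed. We study the intermediate class of locally Lipschitz mappings from $\R^m$ to $\R^n$ whose values are convex bodies. For $n\ge2$, each Clarke normal to the graph of a sum can be recovered from $m+n-2$ decompositions. This many can be necessary, at a suitable point of the sum, for every parameter in a prescribed meager set, and hence for almost every parameter. When two fixed convex bodies are moved by $C^1$ families of invertible affine maps, there is a sharp threshold in the dimension. If $n\le5$, then for almost every parameter one decomposition per normal suffices at all points of the sum. If $n\ge6$, this can fail for every parameter. For optimal value functions of Lipschitz problems that are convex in the decision variable and have compact feasible sets, the corresponding sharp number of minimizers is $m$.}

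\medskip
\noindent{\bf Key words.} Clarke coderivative, sum rule, inner semicompactness, optimal value function, convex body, Sard's theorem.

\section{Introduction}

Calculus rules for set-valued mappings involve a choice that is absent from classical calculus. A point $\oy$ of $F_1(\ox)+F_2(\ox)$ may have many decompositions $\oy=y_1+y_2$ with $y_i\in F_i(\ox)$, and a sum rule has to say where the summands are to be differentiated. Let $S(\ox,\oy)$ be the set of these decompositions. For convex graphs, under the usual qualification conditions, any decomposition will do \cite{MNRT}. For Mordukhovich coderivatives one takes the union over all decompositions, provided that $S$ is inner semicompact \cite{M}. In finite dimensions, local boundedness of $S$ ensures this.

For the Clarke coderivative the corresponding formula would be
\begin{equation}\label{union}
D^*_C(F_1+F_2)(\ox,\oy)(y^*)\subseteq\bigcup_{(y_1,y_2)\in S(\ox,\oy)}\big[D^*_CF_1(\ox,y_1)(y^*)+D^*_CF_2(\ox,y_2)(y^*)\big].
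\end{equation}
Nam, Hoang and Rector \cite[Theorem 4.3]{NHR} prove this inclusion, with a single term on the right, when $S$ is inner semicontinuous at that decomposition and suitable qualification and normal compactness conditions hold. They remark, without an example, that the rule fails under inner semicompactness. Their formula for optimal value functions \cite[Theorem 3.8]{NHR} needs no semicontinuity of the solution mapping, but it assumes jointly convex data. This raises the question of whether convexity of the \emph{values} can replace inner semicontinuity.

The known remedy is to take a convex hull over all decompositions or all minimizers. Estimates of this kind for optimal value functions are given in \cite{GD,BQT}, and Carath\'eodory's theorem turns them into optimality conditions with $m+1$ minimizers when there are $m$ parameters \cite{DDM}. Under inner semicontinuity one minimizer suffices \cite{MNP}. For the sums considered below, Carath\'eodory's theorem gives $m+n$ decompositions. We know of no earlier determination of the best numbers for convex-valued data.

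Our goal is to find these numbers and to see how often \eqref{union} can fail. We consider locally Lipschitz mappings from $\R^m$ to $\R^n$ whose values are convex bodies. For them $S$ is locally bounded, and every hypothesis of \cite[Theorem 4.3]{NHR} except inner semicontinuity is automatic. We prove the following.
\begin{itemize}
\item For $n\ge2$, the worst-case number of decompositions is exactly $m+n-2$. It can be attained over every parameter in any given meager set. Thus \eqref{union} holds throughout the class if and only if $n=1$ or $(m,n)=(1,2)$.
\item Suppose that $F_i(x)=M_i(x)A_i+b_i(x)$, where the $A_i$ are convex bodies, the matrices $M_i(x)$ are invertible, and $M_i,b_i$ are $C^1$. If $n\le5$, then for almost every $\ox$ formula \eqref{union} holds at all $\oy$. For each $n\ge6$ there is such a pair for which, at every $\ox$, it fails at some $\oy$.
\end{itemize}

The second result is related to the study of segments in the boundaries of convex bodies \cite{ELR}. After almost any rotation of one of two bodies, they have no parallel segments in parallel supporting hyperplanes \cite[Section 2.3]{S}, so boundary decompositions are unique. That theorem holds in every dimension, but it says nothing about a given curve of motions, along which decompositions may always be nonunique. Our proof uses Minty's parametrization of monotone sets \cite{Mi} and the endpoint case of Sard's theorem due to Bates \cite{B}. The counterexample uses a flat function of Whitney's type \cite{W}. For related work on boundary segments and on Sard's theorem for differences of convex functions, see \cite{PZ1,PZ2}.

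Section 2 collects the definitions and the facts that we quote. Section 3 determines the number of decompositions, and also the number of minimizers for optimal value functions. Section 4 establishes the threshold between dimensions five and six.

\section{Definitions and preliminaries}

All spaces are Euclidean, $m,n\ge1$, $\B$ is the closed unit ball, and $e_1,e_2,\ldots$ are the coordinate vectors. We write $N$ and $\partial$ for the Mordukhovich normal cone and subdifferential, and $\partial_C$ for the Clarke subdifferential. The Clarke normal cone $N_C$ is the closed convex hull of $N$, and
$$D^*_CF(\ox,\oy)(y^*):=\{x^*\;|\;(x^*,-y^*)\in N_C((\ox,\oy);\gph F)\}.$$
We use the basic properties of these objects from \cite{C,RW}. In particular, $N(\cdot;\Omega)$ has locally closed graph for a locally closed set $\Omega$, and $\partial_Cf=\co\partial f$ for locally Lipschitz $f$. If $\Omega$ is given by finitely many locally Lipschitz inequalities $g_j\le0$, and $J$ is the set of indices active at $z$, then
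\begin{equation}\label{level}
0\notin\co\bigcup_{j\in J}\partial_Cg_j(z)\quad\Longrightarrow\quad N_C(z;\Omega)\subseteq\sum_{j\in J}\R_+\partial_Cg_j(z);
\end{equation}
see \cite[Sections 2.3 and 2.4]{C}. We also need Fenchel's theorem \cite[Theorem 2.29]{RW}: if $U\subseteq\R^k$ is connected and $k\ge1$, then each point of $\co U$ is a convex combination of $k$ points of $U$.

A \emph{convex body} is a compact convex set with nonempty interior. We call a mapping $F$ from an open subset of $\R^m$ to $\R^n$ \emph{body-valued} if its values are convex bodies and it is locally Lipschitz for the Hausdorff distance.

\begin{Lemma}\label{basic}
Let $F$ be body-valued with Lipschitz constant $\ell$ near $\ox$, let $\oy\in F(\ox)$, and put $K:=N((\ox,\oy);\gph F)$.

{\rm(i)} If $(x^*,p)\in K$, then $|x^*|\le\ell|p|$ and $p\in N(\oy;F(\ox))$.

{\rm(ii)} For each $p\in N(\oy;F(\ox))$ there is $x^*$ with $(x^*,p)\in K$.

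{\rm(iii)} One has $N_C((\ox,\oy);\gph F)=\co K$ and $D^*_CF(\ox,\oy)(0)=\{0\}$.
\end{Lemma}
{\bf Proof.} Let $(x^*,p)$ be a Fr\'echet normal at a nearby point $(x,y)$. The Lipschitz property gives $|x^*|\le\ell|p|$, and restriction to the convex set $\{x\}\times F(x)$ gives $p\in N(y;F(x))$. Passing to the limit proves (i).

For (ii), the Lipschitz function $(x,y)\mapsto\max_{w\in F(x)}\la p,w\ra-\la p,y\ra$ attains its minimum over $\gph F$ at $(\ox,\oy)$. The necessary condition for this minimum gives $x^*$.

Finally, let $y_0$ be an interior point of $F(\ox)$. By (i) there is $c>0$ with $\la p,\oy-y_0\ra\ge c|(x^*,p)|$ on $K$. Hence either $K=\{0\}$ or $K$ is generated by a compact subset of the hyperplane $\la p,\oy-y_0\ra=1$. This implies (iii). $\h$

\medskip
Let $F_1,F_2$ be body-valued and let $\oy\in F_1(\ox)+F_2(\ox)$. The set $S=S(\ox,\oy)$ is compact and convex. For $d=(y_1,y_2)\in S$ define the convex cone
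$$R(d):=\{(x_1^*+x_2^*,p)\;|\;(x_i^*,p)\in N_C((\ox,y_i);\gph F_i),\ i=1,2\}.$$
Let $R_0(d)\subseteq R(d)$ be defined in the same way with $N$ in place of $N_C$. The Mordukhovich sum rule for locally Lipschitz compact-valued mappings \cite[Theorem 10.41]{RW} states that
\begin{equation}\label{limiting}
N((\ox,\oy);\gph(F_1+F_2))\subseteq\bigcup_{d\in S}R_0(d).
\end{equation}

\begin{Definition}{\rm The \emph{decomposition number} $\kappa(\ox,\oy)$ is the least $k\ge1$ such that each element of $N_C((\ox,\oy);\gph(F_1+F_2))$ belongs to $R(d_1)+\cdots+R(d_k)$ for some $d_1,\ldots,d_k\in S$. The decompositions may depend on the element.}
\end{Definition}

Thus \eqref{union} holds for all $y^*$ exactly when $\kappa(\ox,\oy)=1$. We put
\begin{equation}\label{P}
P:=N(\oy;F_1(\ox)+F_2(\ox))=N(y_1;F_1(\ox))\cap N(y_2;F_2(\ox)),
\end{equation}
where the equality holds for every $(y_1,y_2)\in S$. The cone $P$ is pointed.

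\begin{Lemma}\label{count}
Let $z_1,\ldots,z_k\in N_C((\ox,\oy);\gph(F_1+F_2))$ be linearly independent, and let $\Lambda$ be a linear functional vanishing at them. Suppose that for each $d\in S$ one has $\Lambda\ge0$ on $R(d)$, and that $R(d)\cap\ker\Lambda$ lies in one of the rays $\R_+z_j$. Then $\kappa(\ox,\oy)\ge k$.
\end{Lemma}
{\bf Proof.} Write $z_1+\cdots+z_k$ as a sum of elements of cones $R(d)$. Then $\Lambda$ vanishes on each term, so each term is a multiple of one $z_j$. At least $k$ terms are needed. $\h$

\section{The Number of Decompositions and of Minimizers}

We begin with the upper bound.

\begin{Theorem}\label{upper}
Let $F_1,F_2$ be body-valued and let $r:=\dim P$. If $r=0$ or $S$ is a singleton, then $\kappa(\ox,\oy)=1$. Otherwise $1\le r\le n-1$ and
$$\kappa(\ox,\oy)\le m+r-1\le m+n-2.$$
\end{Theorem}
{\bf Proof.} The first assertion follows from \eqref{limiting} and Lemma \ref{basic} applied to $F_1+F_2$. If $(y_1,y_2)$ and $(y_1',y_2')$ are distinct points of $S$, then $P\perp y_1-y_1'$ by \eqref{P}, so $r\le n-1$.

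Choose $v$ with $\la p,v\ra>0$ for all $p\in P\setminus\{0\}$, and put
$$U_d:=\co\{(x^*,p)\in R_0(d)\;|\;\la p,v\ra=1\},\qquad U:=\bigcup_{d\in S}U_d.$$
By Lemma \ref{basic} and \eqref{P}, the sets $U_d$ are nonempty and uniformly bounded, and they lie in one affine space of dimension $m+r-1$. The mapping $d\mapsto U_d$ has compact graph and connected values, and $S$ is connected. Therefore $U$ is connected. By \eqref{limiting} and Lemma \ref{basic}, the Clarke normal cone to the graph of the sum lies in $\R_+\co U$. Since $U_d\subseteq R(d)$, Fenchel's theorem completes the proof. $\h$

\medskip
In particular, \eqref{union} holds for $(m,n)=(1,2)$. Interior points are needed for this.

\begin{Example}{\rm For $x\in\R$ let $F_1(x)=\{(s,xs)\;|\;|s|\le1\}$ and $F_2(x)=[-2,2]\times\{0\}$. Both Clarke coderivatives equal $\{0\}$ at $y^*=0$, at every point of the graphs. Near the origin the graph of the sum is $\{(x,s,t)\;|\;|t|\le|x|\}$. It has the Mordukhovich normals $(1,0,\pm1)$, hence the Clarke normal $(2,0,0)$. Thus \eqref{union} fails at $y^*=0$.}
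\end{Example}

For the lower bounds, given $r\ge1$, put $k:=m+r-1$ and let $(\alpha_j,\beta_j)$, $j=1,\ldots,k$, be the pairs
$$(1,1),\ldots,(m,1),\ (1,2),\ldots,(1,r).$$
The vectors $(e_{\alpha_j},e_{\beta_j})\in\R^m\times\R^r$ are linearly independent. Linear inequalities with coefficients affine in the parameter already come within one of the upper bound.

\begin{Example}{\rm Let $n\ge3$ and $r=n-2$. Take a convex polygon $Q\subseteq[-1,1]^2$ with distinct points $a_1,\ldots,a_k$ among its vertices. Take affine functions $\ell_j$ such that $\ell_j\ge1$ on $Q$, with equality only at $a_j$. For $x$ near $0$ define
\begin{align*}
F_1(x)&=\{(s,t)\in Q\times[-1,\infty)^r\;|\;t_{\beta_j}+\ell_j(s)x_{\alpha_j}\le0,\ j=1,\ldots,k\},\\
F_2(x)&=[-2,2]^2\times[-1,0]^r.
\end{align*}
We claim that $\kappa(0,0)\ge k=m+n-3$.

The decompositions are $d=((s,0),(-s,0))$ with $s\in Q$. By \eqref{level}, $R(d)$ lies in the convex cone generated by the vectors $(\ell_j(s)e_{\alpha_j},0,e_{\beta_j})$.

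Where $x_{\alpha_j}>0$, the graph of the sum satisfies $t_{\beta_j}+x_{\alpha_j}\le0$. For $x=\rho e_{\alpha_j}$ with small $\rho>0$, equality is attained at a point $(0,t)$ with $|t|=O(\rho)$, by using $s=a_j$ in $F_1(x)$. Thus $z_j:=(e_{\alpha_j},0,e_{\beta_j})$ is a Fr\'echet normal there, and hence a Mordukhovich normal at the origin. Lemma \ref{count} applies with $\Lambda(x^*,s^*,\tau)=\sum_\alpha x^*_\alpha-\sum_\beta\tau_\beta$.}
\end{Example}

To reach $m+n-2$, the variable $s$ must be one-dimensional. The next lemma produces a prescribed gradient in $x$ that is visible only near one value of $s$, while keeping convexity in $s$. Put $I:=(-1,2)$.

\begin{Lemma}\label{block}
Let $V\subseteq\R^m$ be an open ball with center $x_0$, and let $q\in\R^m$, $a\in(0,1)$ and $\delta>0$. There is a $C^1$ function $f\colon\R^m\times I\to[0,\delta]$, convex in $s$ and vanishing for $x$ outside a compact subset of $V$, such that:

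{\rm(a)} $\nabla f\in([0,q]\times\{0\})+\delta\B$ everywhere, and $|\nabla f(x,s)|\le\delta$ if $|s-a|\ge\delta$;

{\rm(b)} for some $\rho\in(0,1)$, one has $f(x,s)=f(x,a)$ whenever $|s-a|\le\rho$;

{\rm(c)} $\nabla_xf(x_0,a)=q$.
\end{Lemma}
{\bf Proof.} Choose smooth $\zeta_1,\zeta_2,\zeta_3\colon\R^m\to[0,1]$ with compact supports in $V$, such that $\zeta_i=1$ on the support of $\zeta_{i+1}$ for $i=1,2$, and $\zeta_3=1$ near $x_0$. For small $\eta>0$ put
$$c(x)=\eta^2\Big[\zeta_1(x)+\zeta_3(x)\Big(1+\tanh\frac{\la q,x-x_0\ra}{\eta^2}\Big)\Big],\qquad w(x,s)=\eta\,\zeta_2(x)(s-a).$$
Let $\chi(z)=1+\frac12(\max\{|z|-\frac12,0\})^2$ for $|z|\le\frac32$, and $\chi(z)=|z|$ otherwise. This function is convex and $C^1$. Moreover, $|\chi'|\le1$, and $\chi(z)-z\chi'(z)$ lies in $[0,1]$ and vanishes for $|z|\ge\frac32$.

Define $f=c\,\chi(w/c)$ where $c>0$, and $f=0$ elsewhere. On the support of $\zeta_2$ we have $c\ge\eta^2$, and off it $f=c$. Hence $f$ is $C^1$ and convex in $s$, and (b) holds with $\rho=\eta/2$. Since $f(\cdot,a)=c$, we get (c). Also $0\le f\le c+|w|=O(\eta)$. Where $c>0$, with $z=w/c$,
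$$\nabla f=(\chi(z)-z\chi'(z))(\nabla c,0)+\chi'(z)\nabla w,\qquad \nabla c\in\zeta_3(x)[0,q]+O(\eta^2),\qquad\nabla w=O(\eta).$$
Where $c=0$, the gradient vanishes. If $\zeta_3(x)>0$ and $|s-a|\ge\delta$, then $|z|\ge\delta/(3\eta)\ge\frac32$ for small $\eta$. This proves (a). $\h$

\medskip
We call such a function a \emph{block}. By convexity and (b), the $C^1$ function $f(x,s)-f(x,a)$ is nonnegative. Its gradient vanishes at its zeros, so
\begin{equation}\label{flat}
s\mbox{ minimizes }f(x,\cdot)\quad\Longrightarrow\quad\nabla f(x,s)=(\nabla_xf(x,a),0).
\end{equation}

\begin{Proposition}\label{constr}
Let $E\subseteq\R^m$ be meager, $r\ge1$ and $k=m+r-1$. There are Lipschitz functions $\ph_1,\ldots,\ph_r\colon\R^m\times I\to[0,1]$, convex in $s$, with the following properties. For every $x$, the set $\Sigma(x)$ of points of $[0,1]$ minimizing all the $\ph_\beta(x,\cdot)$ is nonempty. Put $\mu_\beta(x):=\min_s\ph_\beta(x,s)$. For each $\ox\in E$ there are $\theta>0$, vectors $g_1,\ldots,g_r\in\R^m$ and distinct numbers $a_1,\ldots,a_k$ such that:

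{\rm(i)} $g_{\beta_j}+\theta e_{\alpha_j}\in\partial_C\mu_{\beta_j}(\ox)$ for all $j$;

{\rm(ii)} for $s\in\Sigma(\ox)$,
$$\partial_C\ph_\beta(\ox,s)\subseteq\begin{cases}(g_\beta+[0,\theta e_{\alpha_j}])\times\{0\}&\mbox{if }(s,\beta)=(a_j,\beta_j)\mbox{ for some }j,\\ \{(g_\beta,0)\}&\mbox{otherwise.}\end{cases}$$
\end{Proposition}
{\bf Proof.} Cover $E$ by nonempty compact nowhere dense sets $E_1\subseteq E_2\subseteq\cdots$. Put $E_0=\emptyset$, $G_i=\R^m\setminus E_i$, and
$$\theta_i(x)=2^{-i}\min\{1,\dist(x,E_{i-1})\},\qquad\mbox{with }\theta_1\equiv\tfrac12.$$
We construct blocks in stages $i=1,2,\ldots$, together with continuous functions $u_i<v_i$ on $G_i$. The intervals $[u_i(x),v_i(x)]$ will decrease with $i$, and each of their points will minimize $f(x,\cdot)$ for every block $f$ of stage at most $i$. Start with $u_0=0$ and $v_0=1$.

\emph{Stage $i$.} On $G_{i-1}$ put $a_{ij}=u_{i-1}+\frac{j}{k+1}(v_{i-1}-u_{i-1})$ for $j=1,\ldots,k$. Since $E_i$ is compact and nowhere dense, there are distinct points $x_l\in G_i$, $l\ge1$, with labels $j(l)\in\{1,\ldots,k\}$, such that $\dist(x_l,E_i)\to0$ and the points of each label accumulate at every point of $E_i$. Put $b_l=a_{i,j(l)}(x_l)$.

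Choose disjoint open balls $V_l$ centered at $x_l$, of radius at most $\frac12\dist(x_l,E_i)$, on which $u_{i-1}<b_l<v_{i-1}$. These balls form a locally finite family in $G_i$. Let $f_l$ be a block for
$$V=V_l,\qquad q=\theta_i(x_l)e_{\alpha_{j(l)}},\qquad a=b_l,\qquad\delta=\delta_l:=2^{-l}\theta_i(x_l),$$
and assign it to the index $\beta_{j(l)}$.

Let $\rho_l$ be given by Lemma \ref{block}(b). Choose a continuous $\lambda_l\colon V_l\to[\rho_l,1]$ equal to $\rho_l$ on the $x$-support of $f_l$ and to $1$ near the boundary of $V_l$. On $V_l$ put
$$u_i=b_l+\lambda_l(u_{i-1}-b_l),\qquad v_i=b_l+\lambda_l(v_{i-1}-b_l).$$
Elsewhere in $G_i$ keep the previous functions. This completes the stage.

Let $\ph_\beta$ be the sum of all blocks assigned to $\beta$. The series converges uniformly, with sum at most $\sum_{i,l}2^{-i-l}=1$. The blocks of stage $i$ have disjoint supports, and on $V_l\times I$ we have
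\begin{equation}\label{grad}
|\nabla f_l(x,s)|\le2\theta_i(x_l)\le4\theta_i(x).
\end{equation}
Hence $\ph_\beta$ is Lipschitz.

For each $x$ some point of $[0,1]$ minimizes all blocks at once. If $x\in E_i\setminus E_{i-1}$, take any point of $[u_{i-1}(x),v_{i-1}(x)]$, since the blocks of stages at least $i$ vanish at $x$. If $x$ lies in no $E_i$, take a point common to all the nested intervals. Consequently, $\Sigma(x)\ne\emptyset$, each of its points minimizes every block, and $\mu_\beta$ is the sum of the minimum functions $f_l(\cdot,b_l)$ of the blocks assigned to $\beta$.

Now fix $\ox\in E_i\setminus E_{i-1}$ and $s\in\Sigma(\ox)$. Put $\theta=\theta_i(\ox)>0$ and $a_j=a_{ij}(\ox)$. We split $\ph_\beta$ and $\mu_\beta$ into three parts.

The stages before $i$ contribute only finitely many blocks near $\ox$. By \eqref{flat}, their contribution to $\ph_\beta$ has gradient $(g_\beta,0)$ at $(\ox,s)$, where $g_\beta$ is the gradient at $\ox$ of their contribution to $\mu_\beta$. In particular, $g_\beta$ does not depend on $s$.

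By \eqref{grad}, the stages after $i$ contribute functions with Lipschitz constant at most $4\varepsilon$ on the region $|x-\ox|<\varepsilon$. They are strictly differentiable at the points in question, with derivative zero.

Finally, consider the blocks of stage $i$ whose balls meet $\ox+\varepsilon\B$. They satisfy $|x_l-\ox|\le2\varepsilon$. As $\varepsilon\to0$, their data $(q,b_l,\delta_l)$ therefore approach $(\theta e_{\alpha_{j(l)}},a_{j(l)},0)$ uniformly. By Lemma \ref{block}(a), on a sufficiently small neighborhood of $(\ox,s)$ their gradients are arbitrarily close to $0$ if $a_{j(l)}\ne s$, and to $[0,\theta e_{\alpha_{j(l)}}]\times\{0\}$ if $a_{j(l)}=s$. Their supports are disjoint, so the mean value theorem applied to the partial sums gives (ii).

By Lemma \ref{block}(c), the contribution of stage $i$ to $\mu_{\beta_j}$ has gradient $\theta_i(x_l)e_{\alpha_j}$ at each $x_l$ of label $j$. These points accumulate at $\ox$, which gives (i). $\h$

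\begin{Theorem}\label{lower}
Let $n\ge2$ and let $E\subseteq\R^m$ be meager. There are body-valued mappings $F_1,F_2\colon\R^m\rightrightarrows\R^n$, with $F_2$ constant, such that for every $\ox\in E$ some $\oy\in F_1(\ox)+F_2(\ox)$ satisfies
$$\kappa(\ox,\oy)=m+n-2.$$
\end{Theorem}
{\bf Proof.} Apply Proposition \ref{constr} with $r=n-1$, and define
\begin{align*}
F_1(x)&=\{(s,t)\in[0,1]\times\R^r\;|\;-2\le t_\beta\le-\ph_\beta(x,s)\mbox{ for all }\beta\},\\
F_2(x)&=[-2,2]\times[-1,0]^r.
\end{align*}
Write $\mu=(\mu_1,\ldots,\mu_r)$. Fix $\ox\in E$ and let $\oy=(0,-\mu(\ox))$. Since $\Sigma(x)$ is never empty, the graph of the sum is given near $(\ox,\oy)$ by the inequalities $t_\beta+\mu_\beta(x)\le0$. If $\mu_\beta$ is differentiable at a nearby $x$, then $(\nabla\mu_\beta(x),0,e_\beta)$ is a Fr\'echet normal at $(x,0,-\mu(x))$. Taking limits and convex combinations, we see from Proposition \ref{constr}(i) that
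$$z_j:=(g_{\beta_j}+\theta e_{\alpha_j},0,e_{\beta_j}),\qquad j=1,\ldots,k,$$
are Clarke normals at $(\ox,\oy)$. They are linearly independent.

The decompositions of $\oy$ are $d=((s,-\mu(\ox)),(-s,0))$ with $s\in\Sigma(\ox)$. By \eqref{level} and Proposition \ref{constr}(ii), if $s=a_j$, then every element of $R(d)$ has the form
$$\Big(\sum_\beta\tau_\beta g_\beta+\lambda\theta e_{\alpha_j},\,0,\,\tau\Big),\qquad\tau\in\R^r_+,\quad0\le\lambda\le\tau_{\beta_j}.$$
For all other $s$ the same holds with $\lambda=0$. The functional
$$\Lambda(x^*,s^*,\tau)=\theta\sum_\beta\tau_\beta-\Big\la e_1+\cdots+e_m,\ x^*-\sum_\beta\tau_\beta g_\beta\Big\ra$$
takes the value $\theta(\sum_\beta\tau_\beta-\lambda)\ge0$ at such an element. This value is zero only if the element is $\lambda z_j$. Lemma \ref{count} gives $\kappa(\ox,\oy)\ge k=m+n-2$, and Theorem \ref{upper} gives equality. $\h$

\medskip
Since $\R^m$ has meager subsets of full measure, we obtain the following.

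\begin{Corollary}
Formula \eqref{union} holds for all body-valued mappings from $\R^m$ to $\R^n$ if and only if $n=1$ or $(m,n)=(1,2)$. In every other case there is a pair for which, at almost every $\ox$, it fails at some $\oy$.
\end{Corollary}

We turn to the optimal value function $\mu(x)=\min\{\ph(x,y)\;|\;y\in F(x)\}$, with solution set $\Sigma(x)$. For $y\in\Sigma(\ox)$, the Clarke analogue of the set in \cite[Theorem 3.8]{NHR} is the convex set
$$U(\ox,y):=\bigcup_{(u,v)\in\partial_C\ph(\ox,y)}\big[u+D^*_CF(\ox,y)(v)\big].$$
Part (ii) below is a standard consequence of the inner semicontinuous rule. We include it because it shows that the class of sets $E$ in (iii) cannot be enlarged when $m\ge2$.

\begin{Theorem}
Let $F\colon\R^m\rightrightarrows\R^n$ be locally Lipschitz with nonempty compact convex values. Let $\ph$ be locally Lipschitz near $\gph F$, with $\ph(x,\cdot)$ convex on $F(x)$ for each $x$.

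{\rm(i)} Each element of $\partial_C\mu(\ox)$ lies in the convex hull of at most $m$ sets $U(\ox,y)$, $y\in\Sigma(\ox)$.

{\rm(ii)} For $\ox$ outside a meager set, $\partial_C\mu(\ox)\subseteq U(\ox,y)$ for every $y\in\Sigma(\ox)$.

{\rm(iii)} For each meager $E\subseteq\R^m$ there is such a problem, with $F\equiv[0,1]$, for which the number $m$ in {\rm(i)} cannot be lowered at any $\ox\in E$.
\end{Theorem}
{\bf Proof.} The function $\mu$ is locally Lipschitz, and $\Sigma$ is upper semicontinuous with nonempty compact convex values. For $y\in\Sigma(\ox)$ put
$$U_0(y)=\{x^*\;|\;(x^*,0)\in\partial\ph(\ox,y)+N((\ox,y);\gph F)\},$$
so that $\co U_0(y)\subseteq U(\ox,y)$. The set $U_0(y)$ is nonempty because $\ph-\mu$ attains its minimum over $\gph F$ at $(\ox,y)$. The Lipschitz assumptions imply that $U_0$ has compact graph. Thus $\bigcup_y\co U_0(y)$ is connected.

Let $x^*\in\partial\mu(\ox)$ be a limit of Fr\'echet subgradients $x_l^*$ at points $x_l\to\ox$. For $y_l\in\Sigma(x_l)$, the vector $(x_l^*,0)$ is a Fr\'echet subgradient at $(x_l,y_l)$ of the sum of $\ph$ and the indicator function of $\gph F$. Hence $x^*\in U_0(y)$ for every cluster point $y$ of $(y_l)$. Since $\partial_C\mu=\co\partial\mu$, Fenchel's theorem gives (i).

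By Fort's theorem \cite{F}, an upper semicontinuous mapping with nonempty compact values in $\R^n$ is lower semicontinuous outside a meager set. At a point of lower semicontinuity of $\Sigma$, the $y_l$ can be chosen to converge to any given $y\in\Sigma(\ox)$. This gives (ii).

For (iii), use Proposition \ref{constr} with $r=1$. Each $U(\ox,s)$ lies in one of the segments $g_1+[0,\theta e_j]$, while $g_1+\frac\theta m(e_1+\cdots+e_m)\in\partial_C\mu(\ox)$. $\h$

\section{Affinely Moving Bodies and the Threshold at Dimension Six}

The mappings in Theorem \ref{lower} depend irregularly on the parameter. In this section we assume instead that
\begin{equation}\label{motion}
F_i(x)=M_i(x)A_i+b_i(x),\qquad i=1,2,
\end{equation}
where $A_i\subseteq\R^n$ are convex bodies, the matrices $M_i(x)$ are invertible, and $M_i,b_i$ are $C^1$ on an open subset of $\R^m$.

For $y=M_i(x)a+b_i(x)$, let $V_i(x,y)$ be the Jacobian matrix at $x$ of $M_i(\cdot)a+b_i(\cdot)$. It is affine in $y$. The linear part of $y\mapsto V_i(x,y)e_\alpha$ is
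$$L_{i\alpha}(x):=\frac{\partial M_i}{\partial x_\alpha}(x)\,M_i(x)^{-1}.$$
Locally, $\gph F_i$ is the image of the convex set $\R^m\times A_i$ under a $C^1$ diffeomorphism. Its Clarke normals at $(x,y)$ are therefore the vectors $(-V_i(x,y)^Tp,p)$ with $p\in N(y;F_i(x))$. Consequently,
\begin{equation}\label{Rmotion}
R(d)=\{(-V(d)^Tp,p)\;|\;p\in P\},\qquad V(d):=V_1(\ox,y_1)+V_2(\ox,y_2).
\end{equation}

The next lemma is a form of Bates's theorem \cite{B}. We include its short proof.

\begin{Lemma}\label{sard}
Let $Z\subseteq\R^2$ be compact, and let $f\colon Z\to\R$ satisfy $|f(z)-f(z')|\le C|z-z'|^2$. Then $f(Z)$ has measure zero.
\end{Lemma}
{\bf Proof.} For a square $Q$ of area $|Q|$ we have $\diam f(Z\cap Q)\le2C|Q|$. Hence $f$ maps null sets to null sets.

Fix an integer $k\ge1$. If $Q$ is a sufficiently small square centered at a density point of $Z$, then all $k^2$ congruent subsquares of $Q$ meet $Z$. Any two points of $Z\cap Q$ are then joined by a chain in $Z$ with at most $2k$ steps, each of squared length at most $5|Q|/k^2$. Thus $\diam f(Z\cap Q)\le10C|Q|/k$. By Vitali's theorem, disjoint squares of this kind, inside a fixed bounded open set $O\supseteq Z$, cover almost all of $Z$. So $f(Z)$ has measure at most $10C|O|/k$. Let $k\to\infty$. $\h$

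\begin{Theorem}\label{five}
Let $F_1,F_2$ be as in \eqref{motion}, with $n\le5$ and $m$ arbitrary. Then for almost every $\ox$, formula \eqref{union} holds for all $\oy\in F_1(\ox)+F_2(\ox)$ and all $y^*$.
\end{Theorem}
{\bf Proof.} We show that, locally and along suitable coordinate lines, the exceptional parameters are values of a function of $n-3$ variables satisfying the estimate of Lemma \ref{sard}.

\emph{Step 1: what a failure implies.} Suppose that $\kappa(x,\oy)>1$. By \eqref{limiting} and Lemma \ref{basic}(iii), the union of the cones $R(d)$ is not convex. Since $V(d)$ is affine in $d$ and $P$ is pointed, \eqref{Rmotion} shows that $\dim P\ge2$ and that $V(d)^Tp$ is nonconstant on $S$ for some $p\in P$. Take two decompositions at which it differs, and write them as $(y_1+\sigma,y_2-\sigma)$ and $(y_1-\sigma,y_2+\sigma)$. Choose $q\in P$ independent of $p$. For some index $\alpha$, the tuple $\omega=(x,y_1,y_2,\sigma,p,q)$ satisfies
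\begin{equation}\label{conf}
\begin{gathered}
y_i\pm\sigma\in F_i(x),\qquad p,q\in N(y_i;F_i(x))\qquad(i=1,2),\\
\gamma(\omega):=\la p,(L_{1\alpha}(x)-L_{2\alpha}(x))\sigma\ra\ne0.
\end{gathered}
\end{equation}
These conditions imply $\sigma\ne0$ and $p,q\perp\sigma$. Put $y=y_1+y_2$. There are coordinate projections $\pi_2\colon\R^n\to\R^2$ and $\pi_1\colon\R^n\to\R$ such that
\begin{equation}\label{minor}
\pi_2p\mbox{ and }\pi_2q\mbox{ are linearly independent},\qquad\pi_1\sigma\ne0.
\end{equation}

Replace $p$ by a nearby positive combination of $p$ and $q$. Replace $y_1$ by $y_1+t\sigma$ with $|t|<\frac12$, and $\sigma$ by $\sigma/2$. Suitable choices preserve $x$, \eqref{conf} and \eqref{minor}, and give
\begin{equation}\label{rat}
\pi_2p=c_2\in\mathbb Q^2,\qquad\pi_1y=c_1\in\mathbb Q.
\end{equation}
There are only countably many choices of $(\alpha,\pi_1,\pi_2,c_1,c_2)$. Fix one, and let $\mathcal C$ be the locally compact set of all tuples satisfying \eqref{conf}--\eqref{rat}. It suffices to show that each $\bar\omega\in\mathcal C$ has a compact neighborhood in $\mathcal C$ whose $x$-projection is null. From now on, bars denote the components of $\bar\omega$.

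\emph{Step 2: a monotonicity estimate.} Let $\omega,\omega'\in\mathcal C$ satisfy $x'=x+he_\alpha$. Write $\Delta p=p'-p$, and similarly for the other quantities. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\omega,\omega'\to\bar\omega$. Let $T_i$ be the affine bijection
$$M_i(x)a+b_i(x)\mapsto M_i(x')a+b_i(x'),$$
which carries $F_i(x)$ onto $F_i(x')$. For $i=1,2$ and $\epsilon=\pm1$, put $w_{i\epsilon}=y_i+\epsilon\sigma$ and $v_{i\epsilon}=V_i(\ox,\bar w_{i\epsilon})e_\alpha$. Since the data are $C^1$,
$$T_iw_{i\epsilon}-w_{i\epsilon}=hv_{i\epsilon}+o(|h|),\qquad w'_{i\epsilon}-T_i^{-1}w'_{i\epsilon}=hv_{i\epsilon}+o(|h|).$$
The vector $p$ supports $F_i(x)$ at $w_{i\epsilon}$, and $p'$ supports $F_i(x')$ at $w'_{i\epsilon}$. Therefore the following eight numbers are nonnegative:
\begin{align*}
\xi_{i\epsilon}&:=\la p,w_{i\epsilon}-T_i^{-1}w'_{i\epsilon}\ra=-\la p,\Delta w_{i\epsilon}\ra+h\la\bar p,v_{i\epsilon}\ra+o(|h|),\\
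\eta_{i\epsilon}&:=\la p',w'_{i\epsilon}-T_iw_{i\epsilon}\ra=\la p',\Delta w_{i\epsilon}\ra-h\la\bar p,v_{i\epsilon}\ra+o(|h|).
\end{align*}
Their sum is
\begin{equation}\label{eight}
\sum_{i,\epsilon}(\xi_{i\epsilon}+\eta_{i\epsilon})=2\la\Delta p,\Delta y\ra+o(|h|).
\end{equation}
The two segments are parallel and of equal length, so the terms with $\Delta\sigma$ cancel in the alternating sum:
$$\xi_{1,1}-\xi_{1,-1}-\xi_{2,1}+\xi_{2,-1}=2\gamma(\bar\omega)h+o(|h|).$$
The absolute value of the left side is at most the sum in \eqref{eight}. Hence, near $\bar\omega$,
\begin{equation}\label{mono}
|\gamma(\bar\omega)|\,|h|\le2\la\Delta p,\Delta y\ra.
\end{equation}
Put $\rho=|\Delta p|+|\Delta y|$. By \eqref{mono} and \eqref{eight}, $h$ and all eight numbers are $O(\rho^2)$.

\emph{Step 3: removing three dimensions.} Let $\Pi$ be the orthogonal projection onto the subspace $W=\{\bar p,\bar q,\bar\sigma\}^\perp$, which has dimension $n-3$. We claim that there is $C$ such that
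\begin{equation}\label{minty}
\rho\le C\,|\Pi(\Delta p+\Delta y)|
\end{equation}
for all pairs as in Step 2 that are close enough to $\bar\omega$. Otherwise there is a sequence of such pairs tending to $\bar\omega$, with $\rho>0$, along which
$$(\Delta p,\Delta y)/\rho\to(\dot p,\dot y)\ne0,\qquad\Pi(\dot p+\dot y)=0.$$

Since $p\perp\sigma$ and $p'\perp\sigma'$, we have
$$\la\Delta p,\sigma\ra=-\la p',\Delta\sigma\ra=-\tfrac12(\eta_{1,1}-\eta_{1,-1})+O(|h|)=O(\rho^2).$$
Thus $\dot p\perp\bar\sigma$. The inequalities $\la q,T_i^{-1}y_i'-y_i\ra\le0$ and $\la q',T_iy_i-y_i'\ra\le0$ give
$$\la q,\Delta y\ra\le O(\rho^2),\qquad\la q',\Delta y\ra\ge-O(\rho^2).$$
Thus $\dot y\perp\bar q$, and in the same way $\dot y\perp\bar p$. It follows that
$$\dot p-\Pi\dot p\in{\rm span}\{\bar p,\bar q\},\qquad\dot y-\Pi\dot y\in\R\bar\sigma.$$
These two subspaces are orthogonal to each other and to $W$. By \eqref{mono}, $\la\Pi\dot p,\Pi\dot y\ra=\la\dot p,\dot y\ra\ge0$. Since $\Pi\dot p=-\Pi\dot y$, both projections vanish. Finally, \eqref{rat} gives $\pi_2\dot p=0$ and $\pi_1\dot y=0$, so \eqref{minor} forces $\dot p=\dot y=0$. This contradiction proves \eqref{minty}.

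\emph{Step 4: conclusion.} Put $z(\omega)=\Pi(p+y)$. By \eqref{mono} and \eqref{minty}, there are a compact neighborhood $\mathcal O$ of $\bar\omega$ in $\mathcal C$ and a constant $C'$ such that
$$|x_\alpha-x'_\alpha|\le C'|z(\omega)-z(\omega')|^2\quad\mbox{whenever }\omega,\omega'\in\mathcal O\mbox{ and }x'-x\in\R e_\alpha.$$
Consider the tuples in $\mathcal O$ whose $x$-component lies on a fixed line parallel to $e_\alpha$. On them, $x_\alpha$ is a well-defined function of $z$, and $z$ ranges over a compact subset of $W$. Since $\dim W\le2$, Lemma \ref{sard} applies. The compact $x$-projection of $\mathcal O$ therefore meets each such line in a null set. By Fubini's theorem it is null. $\h$

\medskip
Lemma \ref{sard} is false in $\R^3$, and this failure can be built into the boundary of a convex body.

\begin{Theorem}\label{six}
Let $n\ge6$ and $m\ge1$. There are convex bodies $A,B\subseteq\R^n$ and a smooth family of invertible matrices $M(x)$, $x\in\R^m$, with the following property. For $F_1(x)=M(x)A$ and $F_2(x)=B$, and for every $\ox\in\R^m$, formula \eqref{union} fails for some $\oy\in F_1(\ox)+F_2(\ox)$ and some $y^*$.
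\end{Theorem}
{\bf Proof.} Let first $n=6$. Fix a bijection $\nu\colon\{0,1\}^3\to\{0,\ldots,7\}$. For a sequence $(\epsilon_i)$ in $\{0,1\}^3$ put
$$z=\sum_{i\ge1}(2/5)^i\epsilon_i,\qquad f(z)=\sum_{i\ge1}8^{-i}\nu(\epsilon_i).$$
These points $z$ form a compact set $Z\subseteq\R^3_+$ whose affine hull is $\R^3$. If two sequences first differ at the index $i$, then $|z-z'|\ge\frac13(2/5)^i$ and $|f(z)-f(z')|\le8^{1-i}$. Since $1/8<(2/5)^2$, the function $f$ is well defined and satisfies
\begin{equation}\label{whitney}
f(Z)=[0,1],\qquad|f(z)-f(z')|\le K|z-z'|^2\quad\mbox{with }K=72.
\end{equation}

Write the points of $\R^6$ as $(z,s,t_1,t_2)$ with $z\in\R^3$. Let $g(x)=\frac12(1+\tanh x_1)$, and define
\begin{align*}
a(z,s)&=\big(z,\ s,\ -K|z|^2-sf(z),\ -K|z|^2+sf(z)\big),\\
A&=\co\{a(z,s)\;|\;z\in Z,\ s=\pm1\}+\big(\{0\}^4\times[-1,0]^2\big),\\
B&=[-1,0]^3\times[-1,1]\times[-1,0]^2,\\
M(x)(z,s,t_1,t_2)&=(z,\ s,\ t_1+g(x)s,\ t_2-g(x)s).
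\end{align*}
Both $A$ and $B$ are convex bodies. Given $\ox$, choose $z_0\in Z$ with $f(z_0)=g(\ox)$, and put
$$\oy=(z_0,0,-K|z_0|^2,-K|z_0|^2),\qquad p_1=(2Kz_0,0,1,0),\qquad p_2=(2Kz_0,0,0,1).$$
Write $h(x)=g(x)-g(\ox)$. For $z\in Z$ and $s=\pm1$, estimate \eqref{whitney} yields
$$\la p_j,M(x)a(z,s)\ra\le K|z_0|^2-K|z-z_0|^2+|g(x)-f(z)|\le K|z_0|^2+|h(x)|.$$
The functionals $p_j$ are nonpositive on $B$ and on $\{0\}^4\times[-1,0]^2$, and $M(x)$ fixes the latter set. Hence
\begin{equation}\label{support}
\la p_j,y\ra\le K|z_0|^2+|h(x)|\quad\mbox{for all }(x,y)\in\gph(F_1+F_2),\ j=1,2.
\end{equation}

For $s=\pm1$, the set $F_1(x)+F_2(x)$ contains the point
$$M(x)a(z_0,s)+(0,-s,0,0)=\oy+s\,h(x)(0,0,1,-1).$$
If $h(x)>0$, this point gives equality in \eqref{support} for $j=1$ when $s=1$, and for $j=2$ when $s=-1$. Thus $(-\nabla g(x),p_j)$ is a Fr\'echet normal to the graph at the corresponding point. Letting $x\to\ox$ with $x_1>\ox_1$ and adding the two limits, we obtain
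$$(-2\nabla g(\ox),\,p_1+p_2)\in N_C((\ox,\oy);\gph(F_1+F_2)).$$

On the other hand, all columns of all the matrices $V(d)$ are multiples of $(0,0,1,-1)$, which is orthogonal to $p_1+p_2$. By \eqref{Rmotion}, $(x^*,p_1+p_2)\in R(d)$ implies $x^*=0$. Since $\nabla g(\ox)\ne0$, formula \eqref{union} fails at $y^*=-(p_1+p_2)$.

For $n>6$, multiply $A$ and $B$ by $[-1,1]^{n-6}$, extend $M(x)$ by the identity, and extend $\oy,p_1,p_2$ by zeros. The same argument applies. $\h$

\end{document}
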